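# k-Means++ Is a Sensitivity Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coresets for $k$-means are usually built in two stages. First $k$-means++ supplies reference centers. Then points are sampled according to upper bounds on their sensitivities, derived from those centers. We ask how much the first stage achieves on its own.

We prove that $k$-means++, halted by a simple random rule, draws every point with probability within a constant factor of its *exact* sensitivity. As a result, a constant-factor prediction of one number, the optimal cost, yields constant-factor approximations of all $n$ sensitivities in $O(nkd\log n)$ expected time. We then determine when the drawn points form an $\varepsilon$-coreset. A single run needs $\tilde\Theta(k\varepsilon^{-4})$ draws when signed weights are allowed, whereas previous bounds were exponential in the dimension. Restarting after every $3k$ draws attains the optimal coreset size $\tilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$, with nonnegative weights.

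## 1 Introduction

Given a set $P$ of $n$ points in $\mathbb R^d$, the $k$-means problem asks for a set $S$ of $k$ centers minimizing $\mathrm{cost}(P,S)$, the sum of squared distances from the points to $S$. Large inputs are commonly replaced by a *coreset*, a small weighted subset that approximately preserves the cost of every $S$. The standard construction is guided by the *sensitivity*
$$\sigma(p)=\sup_S\frac{\mathrm{cost}(p,S)}{\mathrm{cost}(P,S)}$$
of each point [11,15]. In practice, one runs $k$-means++ [2] and uses its clusters to bound $\sigma$ from above. These bounds have a small sum, but they can be far from the individual sensitivities [18].

Boldrin and Vandin [6] regard the $k$-means++ stage as overhead, and replace it with centers predicted from earlier data. One of their experimental baselines takes the opposite view. It runs $k$-means++ twenty times and scores each point by its largest share of the final cost, ignoring the clusters altogether. They note that this heuristic has no guarantee. Yet every step of $k$-means++ samples by a ratio of exactly the kind that defines $\sigma$, which suggests the following question.

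*Question 1. Is $k$-means++ itself a sensitivity sampler? That is, does it draw each point with probability comparable to its sensitivity, and do the points it draws form a coreset?*

*Our Contributions.* The answer to both parts is yes, and the size of the coreset depends on whether the algorithm is restarted.

- A randomly halted run draws each point $p$ with probability $\Theta(\sigma(p))$. This gives constant-factor approximations of all sensitivities from one call to a constant-factor $k$-means algorithm and $O(nkd\log n)$ further expected time (Theorem 1). The only previous pointwise guarantee we know of solves a linear number of constrained clustering problems *per point* [18].
- The first $O(k\varepsilon^{-4}\log(k/\varepsilon))$ centers of one run form a coreset, under explicit signed weights that depend on neither $k$ nor $\varepsilon$ (Theorem 2). Previous bounds for such a run grow like $\varepsilon^{-d}\log n$ [1].
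- This is tight up to the logarithm. For every $k\ge2$, one run needs $\Omega(k\varepsilon^{-4})$ draws, whatever weights are used (Theorem 3).
- Independent runs of $3k$ draws each contain a nonnegatively weighted coreset once their total length reaches the optimal coreset size, up to logarithms (Theorem 4). For fixed $k\geq 2$, restarting therefore reduces the number of draws from $\tilde\Theta(\varepsilon^{-4})$ to $\tilde O(\varepsilon^{-2})$.

One case is not fully settled. For a single run with nonnegative weights, our upper bound exceeds our lower bound by a factor $\tilde O(\min(\sqrt k,\varepsilon^{-2}))$ (Theorem 5).

## 2 Preliminaries

The dataset $P$ may contain repeated points, which are counted separately. The letter $S$ always denotes a nonempty set of at most $k$ centers; padding with remote centers makes this equivalent to exactly $k$. We write $\mathrm{cost}(p,S)=\mathrm{dist}(p,S)^2$ and $\mathrm{OPT}=\min_S\mathrm{cost}(P,S)$. We assume $\mathrm{OPT}>0$ and $\varepsilon\in(0,1/4]$. Hidden constants are absolute, and $\tilde O$ hides powers of $\log(k/\varepsilon)$.

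**Definition 1 (Coreset).** A subset $\Omega$ of $P$ with real weights $w_q$ is an *$\varepsilon$-coreset* if, for every $S$,
$$\Big|\sum_{q\in\Omega}w_q\,\mathrm{cost}(q,S)-\mathrm{cost}(P,S)\Big|\le\varepsilon\,\mathrm{cost}(P,S).$$

A *run* of $k$-means++ starts from $A_0=\emptyset$. At step $t\ge0$ it draws $q_t\sim\pi_t$ and sets $A_{t+1}=A_t\cup\{q_t\}$. Here $\pi_0$ is uniform on $P$, and for $t\ge1$,
$$W_t=\mathrm{cost}(P,A_t),\qquad \pi_t(p)=\mathrm{cost}(p,A_t)/W_t .$$
If $W_t=0$, nothing more is drawn and $A_{t+1}=A_t$. We write $a_t(p)$ for a center of $A_t$ nearest to $p$.

For $\lambda>0$, the *radius* of $p$ and its normalized square are
$$r_\lambda(p)=\min\big\{r\ge 0:\ r^2\cdot|\{q\in P:\|q-p\|\le r\}|\ge\lambda\big\},\qquad s_\lambda(p)=r_\lambda(p)^2/\lambda .$$

## 3 Related Work

The optimal worst-case coreset size is $\tilde\Theta(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$. The upper bounds are due to [9,10,14], and the lower bounds to [13,14]. Bansal et al. [4] attained this size by independent sampling from a cluster-based distribution, and [6] extended their analysis to predicted centers.

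StreamKM++ [1] uses one long run of $k$-means++ as the coreset, and weights each center by the size of its cluster. Its analysis, like that of [5], waits until $W_t\ll\mathrm{OPT}$, which can take a number of draws exponential in $d$. The method nevertheless does reasonably well in experiments [22]. We know of no earlier dimension-free bound for reweighted $k$-means++ centers.

Cohen, Chechik and Kaplan [8] use prefixes of a run to bound, from above, the share of a point in every solution whose cost exceeds a threshold. Two-sided estimates were studied by Prabhu, Schwiegelshohn and Shyam [18], who need them to repair corrupted coresets. In a finite metric $X$, they approximate one sensitivity with $O(|X|)$ calls to a constrained $k$-means algorithm, and they show that factors below $1+8/e$ are NP-hard there. Their approximation factor is better than ours, at a much higher running time.

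Our proofs borrow several tools.

- The radii and the greedy selection in Appendix D are those of Mettu and Plaxton [17], in the ball-counting form of [3].
- The weights of Algorithm 2 adapt Raj's ordered estimator [19]. Negative corrections at reference centers also appear in [11].
- Lemma 2 combines greedy projection, as in [7], with the additive distance approximations of [10,14].
- Appendix C uses offset symmetrization [20] and a rejection-sampling coupling in the spirit of [12]. Its lower bound uses centers aligned with many basis vectors, as in [9].
- Appendix D uses exponential clocks [16], the chaining scheme of [21], and the trade-off between cheap and expensive clusters from [10].

## 4 Sensitivity Sampling with k-Means++

Our two algorithms only add bookkeeping to a run. The first halts the run at a random time, governed by a predicted cost $\lambda$, and accumulates each point's probability of being drawn.

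> **Algorithm 1.** Scores$(P,\lambda)$
>
> 1. Draw $q_0$ uniformly, and set $\Lambda(p)=1/n$ for all $p$.
> 2. For $t=1,2,\dots$:
>    - add $\mathrm{cost}(p,A_t)/(W_t+\lambda)$ to $\Lambda(p)$, for all $p$;
>    - with probability $\lambda/(W_t+\lambda)$, halt and return $\Lambda$; otherwise draw $q_t\sim\pi_t$.

The second assigns weights to the centers of one long run. It takes $O(nmd)$ time, as does the run itself.

> **Algorithm 2.** Weights$(P,m)$
>
> 1. Run $k$-means++ for $2m$ steps. All weights start at $0$.
> 2. During each step $t=m,\dots,2m-1$:
>    - for every $p\in P$, add $1/m$ to the weight of $a_t(p)$;
>    - if $W_t>0$, transfer weight $1/(m\,\pi_t(q_t))$ from $a_t(q_t)$ to $q_t$.
> 3. Return $A_{2m}$ with these weights.

*Comparison with [6] and [1].* Accumulating along the run is essential. The heuristic of [6] looks only at the final centers, so a remote group of coincident points almost always scores $0$, although every point has sensitivity at least $1/n$.

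The transfers are essential too. Let $P$ consist of $n/2$ copies of the origin and $n/2$ orthonormal vectors. Once the origin is drawn, the cluster sizes used in [1] give weight $1$ to every other center. The cost of $S=\{0\}$ is then underestimated by a factor of at least $2$ until $n/4$ centers have been drawn.

### 4.1 Analysis

We treat individual sensitivities first, then one long run, and then restarts. All proofs are in the Appendix.

*Sensitivities.*

**Theorem 1.**

(a) With $\lambda=\mathrm{OPT}$, Algorithm 1 draws each $p\in P$ with probability between $\sigma(p)/20$ and $144\,\sigma(p)$.

(b) Let $\mathrm{OPT}/\alpha\le\lambda\le\alpha\,\mathrm{OPT}$, and let $\tilde\sigma(p)$ be the median of $\Lambda(p)$ over $O(\log n)$ independent executions. With probability at least $1-1/n$, all $p$ satisfy
$$\sigma(p)/(160\alpha)\le\tilde\sigma(p)\le1152\,\alpha\,\sigma(p).$$
The expected total time is $O(nd(k+\alpha)\log n)$.

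The proof shows that the probability in (a) and the sensitivity are both $\Theta(s_{\mathrm{OPT}}(p))$. In particular, up to constants, sensitivities depend on $k$ only through the number $\mathrm{OPT}$.

*One Long Run.*

**Theorem 2.** There is a constant $C$ such that, if $m\ge Ck\varepsilon^{-4}\log(k/\varepsilon)$, then Algorithm 2 returns an $\varepsilon$-coreset with probability at least $9/10$.

The weights sum to $n$, but some may be negative. The exponent $4$ cannot be improved by choosing other weights.

**Theorem 3.** For all $k\ge2$, $\varepsilon\le1/16$ and $m\ge1$, there is a dataset on which the probability that some real weights make $A_m$ an $\varepsilon$-coreset is $O(m\varepsilon^4/k)$.

In this dataset, a coreset must contain both members of about $k\varepsilon^{-2}$ pairs of points at distance about $\varepsilon$. A run avoids the neighborhoods of its own centers, so it spends only an $O(\varepsilon^2)$ fraction of its draws completing pairs.

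*Many Short Runs.* A restart makes the algorithm forget its centers, which removes this obstruction.

**Theorem 4.** There is a constant $C$ such that, if
$$R\ge C\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2})\log^3(k/\varepsilon),$$
then with probability at least $9/10$, the union of $R$ independent runs of $3k$ steps has nonnegative weights that make it an $\varepsilon$-coreset.

The proof finds, inside the union, an exactly independent sample with rates proportional to $s_{\mathrm{OPT}/k}$. A single run can imitate this sample at a slowdown of $\varepsilon^{-2}$, which gives our last result.

**Theorem 5.** For some $m=\tilde O(k\varepsilon^{-4}\min(\sqrt k,\varepsilon^{-2}))$, with probability at least $9/10$, the set $A_m$ has nonnegative weights that make it an $\varepsilon$-coreset.

## 5 Conclusion

The probabilities that $k$-means++ computes along the way determine all sensitivities up to a constant factor, and the points it draws form dimension-free coresets. The two terms of the optimal size $\min(k\varepsilon^{-4},k^{3/2}\varepsilon^{-2})$ are separated by how the algorithm is used: one run attains the first, while the second requires restarts.

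Theorems 2–5 are structural, and do not give faster coreset constructions than standard sensitivity sampling. We have not optimized constants or run experiments. It remains open whether $\tilde O(k\varepsilon^{-4})$ draws of one run suffice with nonnegative weights.

## References

1. Ackermann, Märtens, Raupach, Swierkot, Lammersen, Sohler: StreamKM++: a clustering algorithm for data streams. ACM J. Exp. Algorithmics (2012)
2. Arthur, Vassilvitskii: k-means++: the advantages of careful seeding. SODA (2007)
3. Bădoiu, Czumaj, Indyk, Sohler: Facility location in sublinear time. ICALP (2005)
4. Bansal, Cohen-Addad, Prabhu, Saulpic, Schwiegelshohn: Sensitivity sampling for k-means: worst case and stability optimal coreset bounds. FOCS (2024)
5. Bhattacharya, Freund, Jaiswal: On the k-means/median cost function. arXiv:1704.05232
6. Boldrin, Vandin: Sensitivity sampling with predictions for k-means clustering. arXiv:2607.04949
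7. Bucarelli, Larsen, Schwiegelshohn, Toftrup: On generalization bounds for projective clustering. NeurIPS (2023)
8. Cohen, Chechik, Kaplan: Clustering small samples with quality guarantees: adaptivity with one2all pps. arXiv:1706.03607
9. Cohen-Addad, Larsen, Saulpic, Schwiegelshohn: Towards optimal lower bounds for k-median and k-means coresets. STOC (2022)
10. Cohen-Addad, Larsen, Saulpic, Schwiegelshohn, Sheikh-Omar: Improved coresets for Euclidean k-means. NeurIPS (2022)
11. Feldman, Langberg: A unified framework for approximating and clustering data. STOC (2011)
12. Haghtalab, Roughgarden, Shetty: Smoothed analysis with adaptive adversaries. FOCS (2021)
13. Hu, Huang, Li, Xu: Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373
14. Huang, Li, Wu: On optimal coreset construction for Euclidean (k,z)-clustering. STOC (2024)
15. Langberg, Schulman: Universal ε-approximators for integrals. SODA (2010)
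16. Makarychev, Reddy, Shan: Improved guarantees for k-means++ and k-means++ parallel. NeurIPS (2020)
17. Mettu, Plaxton: The online median problem. SIAM J. Comput. (2003)
18. Prabhu, Schwiegelshohn, Shyam: Fault tolerant coresets. arXiv:2611.17574
19. Raj: Some estimators in sampling with varying probabilities without replacement. J. Amer. Statist. Assoc. (1956)
20. Rakhlin, Sridharan: Online non-parametric regression. COLT (2014)
21. Rudelson, Vershynin: On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. (2008)
22. Schwiegelshohn, Sheikh-Omar: An empirical evaluation of k-means coresets. ESA (2022)

## A Facts and Properties

The following is the only result on clustering that we use without proof.

**Fact 1** ([16]). $\mathbb E[W_{2k}]\le5(2+\frac1{2e}+\ln2)\,\mathrm{OPT}\le15\,\mathrm{OPT}$.

**Fact 2.** Let $T$ be a stopping time, let $h_t$ be the probability of $T=t$ given the steps before $t$, and let $H=\sum_{t\le T}h_t$. Then $\mathbb E H=\Pr[T<\infty]$, and $\Pr[T<\infty,\ H\le u]\le u$ for every $u>0$.

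*Proof.* The last probability equals $\mathbb E\sum_{t\le T}h_t\,\mathbf 1[h_0+\dots+h_t\le u]$, and this sum is at most $u$. The same equality with $u=\infty$ gives the first claim. ∎

### A.1 Properties of Radii

**Lemma 1.** Let $r=r_\lambda(p)$ and $s=s_\lambda(p)$. Let $B_p$ and $B_p^\circ$ be the sets of points of $P$ at distance at most $r$ and less than $r$ from $p$, respectively.

1. $1\le|B_p^\circ|\le1/s\le|B_p|$.
2. $\mathrm{cost}(p,S)\le2s\,(\lambda+\mathrm{cost}(B_p,S))$ for every $S$.
3. If $\lambda\le\lambda'$, then $s_{\lambda'}(p)\le s_\lambda(p)\le(\lambda'/\lambda)\,s_{\lambda'}(p)$.
4. If $\lambda=\mathrm{OPT}$, then $s/18\le\sigma(p)\le4s$.

*Proof.* Item 1 follows from the definition of $r$ and its minimality. For item 2, average $\mathrm{cost}(p,S)\le2r^2+2\,\mathrm{cost}(q,S)$ over $q\in B_p$. Item 3 follows from $r_\lambda\le r_{\lambda'}\le\sqrt{\lambda'/\lambda}\;r_\lambda$. The upper bound in item 4 follows from item 2.

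For the lower bound, take an optimal solution $S^*$. Push each center within distance $r/2$ of $p$ radially out to distance $r/2$, and call the result $S$. Consider a point $q$ whose center moved. If $q\notin B_p^\circ$, then $\mathrm{dist}(q,S^*)\ge r/2$, so its distance at most doubles. If $q\in B_p^\circ$, then $\mathrm{cost}(q,S)\le2\,\mathrm{cost}(q,S^*)+r^2/2$. Hence
$$\mathrm{cost}(P,S)\le4\,\mathrm{OPT}+|B_p^\circ|r^2/2\le4.5\,\mathrm{OPT},$$
while $\mathrm{cost}(p,S)\ge r^2/4$. ∎

### A.2 Discretizing Sets of Centers

**Lemma 2.** Let $Z\subset\mathbb R^d$ have at most $N$ points, where $N\ge2$. Let $\gamma\in(0,1]$ and $\ell\ge0$. To every $S$ and every $Y\subseteq Z$ with $|Y|\le\ell$ one can assign a function $\hat d:Z\to[0,\infty)$ such that:

1. $|\hat d(z)-\mathrm{dist}(z,S)|\le\gamma\min(\mathrm{dist}(z,S),\mathrm{dist}(z,Y))$ for all $z\in Z$, where $\mathrm{dist}(z,\emptyset)=\infty$.
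2. For any fixed list of at most $N$ pairs $(z,\tau)\in Z\times[0,\infty)$, the tests "$\theta\,\hat d(z)\le\tau$" have at most $\exp(O(k(\ell+\gamma^{-2})\log N))$ joint outcomes as $S$, $Y$ and $\theta>0$ vary.

*Proof.* Fix $c\in S$. Let $z_0$ be a point of $Z$ nearest to $c$, and put $h=\|c-z_0\|$. Start with the affine hull $V$ of $Y\cup\{z_0\}$. Write $\bar x$ for the projection of $x$ onto the current $V$, and $x^\perp=x-\bar x$.

While some $z\in Z$ has $|\langle z^\perp,c^\perp\rangle|>\frac\gamma4h\|z^\perp\|$, extend $V$ by $z$. Each extension decreases $\|c^\perp\|^2\le h^2$ by more than $\gamma^2h^2/16$. So the final $V$ is the affine hull of at most $b=\lfloor\ell+1+16\gamma^{-2}\rfloor$ points of $Z$.

Define $\hat d_c(z)\geq 0$ by
$$\hat d_c(z)^2=\|z-\bar c\|^2+\|c^\perp\|^2=\|z-c\|^2+2\langle z^\perp,c^\perp\rangle .$$
Since $h\le\|z-c\|$, we get $|\hat d_c(z)-\|z-c\||\le\frac\gamma2\|z^\perp\|$. Moreover, $\|z^\perp\|\le\mathrm{dist}(z,Y)$ and $\|z^\perp\|\le\|z-z_0\|\le2\|z-c\|$. This proves item 1 for a single center. It extends to $\hat d=\min_{c\in S}\hat d_c$, because the maps $x\mapsto x\pm\gamma\min(x,y)$ are nondecreasing.

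For item 2, there are at most $N^b$ choices of $V$. Fix one and place the origin in it, so that $\hat d_c(z)^2=\|z\|^2-2\langle z,\bar c\rangle+\|c\|^2$. Each test on $\hat d_c$ is then a halfspace condition on $(\bar c,\|c\|^2,\theta^{-2})$, which has at most $b+1$ coordinates. Any $N$ such conditions have at most $(N+1)^{b+1}$ joint outcomes. The outcomes for $S$ are determined by those for its at most $k$ centers. ∎

## B Analysis: Sensitivities

**Lemma 3.** Let $s=s_\lambda(p)$. In Algorithm 1,
$$s/5\le\Pr[p\text{ is drawn}]=\mathbb E\Lambda(p)\le8s,\qquad\Pr[\Lambda(p)\le us/5]\le u\quad(u>0).$$
The expected number of draws is at most $2k+15\,\mathrm{OPT}/\lambda$.

*Proof.* Let $r=r_\lambda(p)$, and let $x_t$ be the amount added to $\Lambda(p)$ at step $t$, with $x_0=1/n$. Then $x_t$ is the conditional probability of drawing $p$ at step $t$. Since $p$ is drawn at most once, the equality follows.

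*Lower bounds.* Let $T$ be the first step at which the algorithm halts or draws from $B_p^\circ$. This time is finite. For $1\le t\le T$ we have $\mathrm{dist}(p,A_t)\ge r$. So every $q\in B_p^\circ$ has $\mathrm{cost}(q,A_t)\le4\,\mathrm{cost}(p,A_t)$, and also $\lambda\le\mathrm{cost}(p,A_t)/s$. In the notation of Fact 2,
$$h_t\le(4|B_p^\circ|+1/s)\,x_t\le5x_t/s,$$
and this also holds for $t=0$. Thus $\Lambda(p)\ge sH/5$, and Fact 2 gives both lower bounds.

*Upper bound.* Consider first the steps with $t=0$ or $\mathrm{dist}(p,A_t)>2r$. At such a step, each $q\in B_p$ is drawn with probability at least $x_t/4$, so $B_p$ is hit with probability at least $x_t/(4s)$. A hit occurs at most once during these steps, so they contribute at most $4s$ to $\mathbb E\Lambda(p)$.

At any other step, $\mathrm{cost}(p,A_t)\le4s\lambda$, so the algorithm halts with probability at least $x_t/(4s)$. It halts only once, so these steps also contribute at most $4s$.

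*Length.* The draws form a prefix of an ordinary run. Each step $t\ge2k$ halts with probability at least $\lambda/(W_{2k}+\lambda)$. Hence at most $W_{2k}/\lambda$ further draws are expected, and Fact 1 applies. ∎

*Proof of Theorem 1.* Part (a) combines Lemma 3 with Lemma 1(4).

For (b), Lemma 3 and Markov's inequality give $s_\lambda(p)/40\le\Lambda(p)\le64s_\lambda(p)$ with probability at least $3/4$. By Chernoff and union bounds, all medians lie in these intervals with probability at least $1-1/n$. Lemma 1(3,4) gives $\sigma(p)/(4\alpha)\le s_\lambda(p)\le18\alpha\,\sigma(p)$. Finally, each execution has $O(k+\alpha)$ steps in expectation, and each step takes $O(nd)$ time. ∎

## C Analysis: One Long Run

We first prove Theorem 2. Assume $m\ge k\varepsilon^{-4}\ln(k/\varepsilon)$, so that $m\geq 2k$. Condition on the first $m$ steps and put $W=W_{2k}$. Below, $t$ ranges over the steps $m\le t<2m$ with $W_t>0$, since the other steps contribute no error. In particular we may assume $W>0$, and $W_t\le W$ throughout. We write $\mathbb E_t$ for the mean under $\pi_t$.

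For a set $S$ of centers, write $\Phi=\mathrm{cost}(P,S)$. For $p$ with $\delta_t(p):=\mathrm{dist}(p,A_t)>0$, define
$$\phi_t(p)=\frac{\mathrm{cost}(p,S)-\mathrm{cost}(a_t(p),S)}{\pi_t(p)},\qquad u_t(p)=\frac{\mathrm{dist}(p,S)}{\delta_t(p)}.$$
Since $\mathbb E_t\phi_t=\Phi-\sum_p\mathrm{cost}(a_t(p),S)$, the error of Algorithm 2 on $S$ is
$$\frac1m\sum_t\big(\phi_t(q_t)-\mathbb E_t\phi_t\big).$$
The triangle inequality and the definition of $\pi_t$ give
$$|\phi_t|\le W_t(1+2u_t),\qquad\mathbb E_t[W_tu_t^2]\le\Phi.\tag{1}$$

Call $p$ *far* at step $t$ if $u_t(p)>1/\varepsilon$, and *close* otherwise. Splitting $\phi_t$ accordingly splits the error as $\mathrm{err}_F(S)+\mathrm{err}_C(S)$.

**Lemma 4 (Far Points).** $\mathbb E\sup_S|\mathrm{err}_F(S)|/(\Phi+W)=O(\varepsilon)$.

**Lemma 5 (Close Points).** $\mathbb E\sup_S|\mathrm{err}_C(S)|/(\Phi+W)=O(\varepsilon)$.

We have $(\Phi+W)/\Phi\le1+W/\mathrm{OPT}$. So, by these lemmas and Fact 1, the largest relative error has unconditional expectation $O(\varepsilon)$. Theorem 2 follows from Markov's inequality after rescaling $\varepsilon$.

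### C.1 Analysis of Far Points

*Proof of Lemma 4.* Let $\psi(x)=x\,\mathbf 1[x>1/\varepsilon]$. This function is nondecreasing, and $\psi(x)\le\min(x,\varepsilon x^2)$. By (1), the far part of $\phi_t$ is at most $3W_t\psi(u_t)$ in absolute value, and this bound has $\pi_t$-mean at most $3\varepsilon\Phi$. It remains to bound $\frac1m\sum_tW_t\psi(u_t(q_t))$.

Let $C_1,\dots,C_{2k}$ be the clusters of $A_{2k}$. Let $n_j=|C_j|$, and let $D_j$ be the distance from the center of $C_j$ to $S$. By the triangle inequality, $\sum_jn_jD_j^2\le2(\Phi+W)$. For $p\in C_j$ we have $\mathrm{dist}(p,S)\le2\max(\delta_{2k}(p),D_j)$, so
$$\psi(u_t(p))\le4\varepsilon\,\frac{\delta_{2k}(p)^2}{\delta_t(p)^2}+\psi\Big(\frac{2D_j}{\delta_t(p)}\Big).$$
The contribution of the first term does not depend on $S$, and has expectation at most $4\varepsilon W$.

For the second term, let $y_{t,j}=\mathbf 1[q_t\in C_j]/(mn_j\pi_t(q_t))$, which has conditional mean at most $1/m$. If $q_t\in C_j$, the two bounds on $\psi$ give
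$$\frac{W_t}m\,\psi\Big(\frac{2D_j}{\delta_t(q_t)}\Big)\le\min\Big(4\varepsilon n_jD_j^2\,y_{t,j},\ \ 2\sqrt{W n_jD_j^2\,y_{t,j}/m}\Big).$$
Put $L=\ln(4k)$. Use the first bound when $y_{t,j}\le1/L$ and the second otherwise, and define
$$X_j=\sum_ty_{t,j}\mathbf 1[y_{t,j}\le1/L],\qquad Q_j=\sum_t\sqrt{y_{t,j}}\;\mathbf 1[y_{t,j}>1/L].$$
These variables do not depend on $S$. By Cauchy–Schwarz, the total contribution is at most
$$(\Phi+W)\big(8\varepsilon\max_jX_j+3\|Q\|_2/\sqrt m\big).$$

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{LX_j}\le e^{2L}$. Hence $\mathbb E\max_jX_j\le(\ln(2k)+2L)/L\le3$.

Each summand of $Q_j$ has conditional second moment at most $1/m$ and conditional mean at most $\sqrt L/m$. Hence $\mathbb EQ_j^2\le1+L$, and $\mathbb E\|Q\|_2\le\sqrt{2k(1+L)}=O(\varepsilon\sqrt m)$. ∎

### C.2 Analysis of Close Points

A net for the sets $S$ cannot depend on the drawn points, because the draws are adaptive. We will instead build it on a small pool of candidates, and keep the remaining randomness as independent signs.

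*Proof of Lemma 5.* Let
$$f_t=\phi_t\,\mathbf 1[u_t\le1/\varepsilon],\qquad v_t=W_t\big(1+\min(u_t,1/\varepsilon)^2\big).$$
From (1),
$$|f_t|\le3W_t/\varepsilon,\qquad f_t^2\le5Wv_t,\qquad\varepsilon^2v_t\le2W,\qquad\mathbb E_tv_t\le\Phi+W.\tag{2}$$
The steps with $W_t<\varepsilon^2W$ contribute at most $6\varepsilon W$ to $|\mathrm{err}_C|$. From now on, sums range over the other steps, which form an initial segment.

*Symmetrization.* Given the run, draw independent copies $q_t'\sim\pi_t$. For a constant $K$ chosen below, let
$$G=\sup_{S,\pm}\Big[\sum_t\Big(\pm\big(f_t(q_t)-f_t(q_t')\big)-K\varepsilon\,v_t(q_t')\Big)\Big]_+ .$$
Averaging over the copies and using (2) shows that, for all $S$,
$$\Big|\sum_t\big(f_t(q_t)-\mathbb E_tf_t\big)\Big|\le mK\varepsilon(\Phi+W)+\mathbb E[G\mid\text{run}].$$
So it suffices to prove $\mathbb EG=O(\varepsilon mW)$.

*Fixing a pool.* We generate the pairs $(q_t,q_t')$ as follows. Take independent $z_1,z_2,\ldots\sim\pi_{2k}$ and independent uniform $U_1,U_2,\ldots\in[0,1]$. At step $t$, continue scanning the indices until two of them satisfy $U_i\,\delta_{2k}(z_i)^2<\delta_t(z_i)^2$. Call the two points $x_t$ and $y_t$. Given the past, they are independent with law $\pi_t$. A fresh uniform sign $\xi_t$ then sets $(q_t,q_t')=(x_t,y_t)$ if $\xi_t=1$, and $(y_t,x_t)$ otherwise.

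Each index is accepted with probability $W_t/W\ge\varepsilon^2$. So more than $N=\lceil2m\varepsilon^{-4}\rceil$ indices are scanned with probability at most $\varepsilon^2$. Since $G\le6mW/\varepsilon$, this event contributes at most $6\varepsilon mW$ to $\mathbb EG$. We may therefore restrict the sum to the steps completed within $N$ indices.

Now condition on all $(z_i,U_i)$, and let $Z=A_m\cup\{z_1,\dots,z_N\}$. The signs remain independent. The signs before step $t$ determine whether $t$ is included in the sum. If it is, they also determine $A_t\subseteq Z$ and $x_t,y_t\in Z$.

*Discretization.* Apply Lemma 2 with $\gamma=\varepsilon$, $Y=\emptyset$ and $\theta=1$. Use the tests $\hat d(z)\le i\varepsilon\|z-z'\|$, for $z,z'\in Z$ and $0\le i\le\lceil4\varepsilon^{-2}\rceil$. Their outcomes divide the sets $S$ into $\exp(O(k\varepsilon^{-2}\log(m/\varepsilon)))$ classes. Fix a representative of each class, and mark with a tilde the quantities belonging to the representative of $S$.

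We claim that, for a constant $K_1$ and every $x\in Z$ with $\delta_t(x)>0$,
$$|f_t(x)-\tilde f_t(x)|\le K_1\varepsilon\,\tilde v_t(x),\qquad\tilde v_t(x)\le K_1v_t(x).\tag{3}$$
Let $u$ and $b$ be the distances from $x$ and from $a_t(x)$ to $S$, in units of $\delta_t(x)$. Then $|u-b|\le1$ and $\phi_t(x)=W_t(u^2-b^2)$. If both $u$ and $\tilde u$ exceed $1/\varepsilon$, then (3) is trivial.

Otherwise, for one of the two sets of centers, the values of $\hat d$ at $x$ and $a_t(x)$ lie in the tested range. They therefore agree with those of the other set up to $\varepsilon$ units. Lemma 2(1) gives
$$|u-\tilde u|\le\varepsilon(1+u+\tilde u),\qquad|b-\tilde b|\le\varepsilon(1+b+\tilde b).$$
Thus $1+u$ and $1+\tilde u$ are within a factor $2$ of each other. It follows that $v_t(x)$, $\tilde v_t(x)$ and $W_t(1+u+\tilde u)^2$ agree up to constant factors, and that $|\phi_t(x)-\tilde\phi_t(x)|=O(\varepsilon\tilde v_t(x))$. This proves (3) if $x$ is close for both sets. If $x$ is far for one of them, then $\tilde v_t(x)=\Omega(W_t/\varepsilon^2)$, and (3) follows from the first bound in (2).

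*Union bound.* Choose $K=2K_1(K_1+1)$, and put $V_t=\tilde v_t(x_t)+\tilde v_t(y_t)$. By (3), the $t$-th summand in $G$ is at most $\xi_t\beta_t-\varepsilon V_t$, where
$$\beta_t=\pm\big(\tilde f_t(x_t)-\tilde f_t(y_t)\big)+(K_1+1)\,\varepsilon\big(\tilde v_t(x_t)-\tilde v_t(y_t)\big).$$
Both $\beta_t$ and $V_t$ are determined before $\xi_t$. By (2), $\beta_t^2\le K_2WV_t$ for a constant $K_2$.

Let $\eta=2\varepsilon/(K_2W)$. The inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E\exp\Big(\eta\sum_t(\xi_t\beta_t-\varepsilon V_t)\Big)\le1$$
for each representative and each choice of $\pm$. If there are $\mathcal N$ classes, the positive part of the largest such sum has expectation at most
$$\frac{\ln(1+2\mathcal N)}\eta=O\big(Wk\varepsilon^{-3}\log(m/\varepsilon)\big)=O(\varepsilon mW).\qquad∎$$

### C.3 Lower Bound

*Proof of Theorem 3.* Let $\kappa=\lfloor k/2\rfloor$, $h=\lfloor(16\varepsilon)^{-2}\rfloor$ and $\gamma=h^{-1/2}$. Then $16\varepsilon\le\gamma\le\min(1,23\varepsilon)$. Take orthonormal vectors $o_b,f_b,e_{b,i},e'_l$, for $b\le\kappa$, $i\le h$ and $l\le2\kappa hm$. The dataset has $n=4\kappa hm$ points:

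- for each $(b,i)$, a *pair* of locations $2o_b+e_{b,i}+\xi\gamma f_b$, $\xi=\pm1$, with $m$ copies of each;
- a *cloud* of $n/2$ points $2o_1+e'_l$.

A pair is *complete* if both of its locations occur in $A_m$.

*Few pairs become complete.* At each step $1\le t<m$, at least $n/4$ cloud points are undrawn. Each has cost at least $2$, so $W_t\ge n/2$. At most $n/4$ points would complete a pair if drawn, and each has cost at most $4\gamma^2$. So each step completes a pair with probability at most $2\gamma^2$. By Markov's inequality, the probability that at least half of the $\kappa h$ pairs are complete is at most $4\gamma^4m/\kappa=O(m\varepsilon^4/k)$.

*A coreset needs half of the pairs.* Suppose that some weights make $A_m$ an $\varepsilon$-coreset. Let $w_{b,i}^{\pm}$ be the total weights at the two locations of pair $(b,i)$. For signs $\chi=(\chi_{b,i})$, define the unit vectors $c_b=\gamma\sum_i\chi_{b,i}e_{b,i}$ and the solutions
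$$S_1(\chi)=\{2o_b+c_b:\ b\le\kappa\},\qquad S_2(\chi)=\{2o_b\pm(f_b+c_b):\ b\le\kappa\}.$$
A center with a different index $b$ is at squared distance at least $8$ from a point, so the costs are as follows.

| | location $(b,i,\xi)$ | cloud point |
|---|---|---|
| $S_1(\chi)$ | $2+\gamma^2-2\gamma\chi_{b,i}$ | $2$ |
| $S_2(\chi)$ | $3+\gamma^2-2\gamma(1+\xi\chi_{b,i})$ | $3$ |

Each of these solutions has total cost at most $4n$, so the coreset errs on it by at most $4\varepsilon n$. Subtract the errors for $\chi$ and $-\chi$, and maximize over $\chi$. The two families give
$$\sum_{b,i}|w^+_{b,i}+w^-_{b,i}-2m|\le\frac{2\varepsilon n}\gamma,\qquad\sum_{b,i}|w^+_{b,i}-w^-_{b,i}|\le\frac{2\varepsilon n}\gamma .$$
An incomplete pair has one weight equal to $0$, so it contributes at least $2m$ to the two sums together. Hence at most $2\varepsilon n/(\gamma m)\le\kappa h/2$ pairs are incomplete. ∎

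## D Analysis: Many Short Runs

In this section $\lambda=\mathrm{OPT}/k$, $r_p=r_\lambda(p)$ and $s_p=s_\lambda(p)$. Summing the lower bound of Lemma 3 over all points gives
$$\Sigma:=\sum_ps_p\le5(2k+15k)=85k.$$
Let $L=\ln(k/\varepsilon)$ and $\rho=\lceil\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2})L^3\rceil$. The *ideal sample* $\Omega$ contains, independently for each $p$, a $\mathrm{Poisson}(\rho s_p)$ number of copies of $p$. Each copy has weight $1/(\rho s_p)$.

**Lemma 6.** The largest relative error of $\Omega$ over all $S$ has expectation $O(\varepsilon)$.

**Lemma 7.** The sample $\Omega$ can be coupled with $2880\rho$ independent runs of $3k$ steps so that, with probability at least $0.99$, every point of $\Omega$ is drawn in some run.

Theorem 4 follows from these lemmas and Markov's inequality, after rescaling $\varepsilon$. Drawn points outside $\Omega$ receive weight $0$.

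### D.1 Finding the Ideal Sample in the Runs

*Proof of Lemma 7.* Fix $p$, and consider first a single run. Let $T$ be the first step $t<3k$ that draws from $B_p^\circ$, with $T=\infty$ if there is none. As in Lemma 3, $h_t\le4\pi_t(p)/s_p$ up to time $T$. So $\sum_{t<3k}\pi_t(p)\ge s_pH/4$. If $T=\infty$, the last $k$ steps alone contribute at least $kr_p^2/W_{2k}=s_p\mathrm{OPT}/W_{2k}$ to this sum. Facts 1 and 2 therefore give
$$\Pr\Big[\sum_{t<3k}\pi_t(p)\ge s_p/60\Big]\ge1-\tfrac1{15}-\tfrac14\ge\tfrac23.\tag{4}$$

Now give each point $p$ an independent unit-rate Poisson process $\Pi_p$ on $[0,\infty)$, and a counter starting at $0$. Perform the runs one after another, without resetting the counters. While a run waits for draw $t$, the counter of $p$ grows at rate $\pi_t(p)$. The first point whose counter reaches a new element of its process is drawn. By memorylessness, the draws have the correct law, and the waiting times are independent standard exponentials, independent of the draws. Let $\Omega$ contain $|\Pi_p\cap[0,\rho s_p]|$ copies of $p$.

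Given the draws of a run, the growth of the counter of $p$ has mean $\sum_t\pi_t(p)$, and its second moment is at most twice the squared mean. By Paley–Zygmund and (4), each run independently adds at least $s_p/120$ with probability at least $1/12$. By Chernoff's bound, the final counter is below $\rho s_p$ with probability at most $e^{-30\rho}$.

Let $E_p=\min\Pi_p$. Let $Y_p$ be the final counter of $p$ in the same construction with $\Pi_p$ emptied, taking $Y_p=\infty$ if that construction waits forever. Then $Y_p$ is independent of $E_p$. If $Y_p<E_p$, the two constructions coincide; otherwise $p$ is drawn. Since $s_p\le1$,
$$e^{-\rho}\Pr[Y_p<\rho s_p]\le\Pr[Y_p<\rho s_p<E_p]\le e^{-30\rho}.$$
Hence $p$ belongs to $\Omega$ without being drawn with probability $\Pr[Y_p<E_p\le\rho s_p]\le\rho s_pe^{-29\rho}$. The sum over $p$ is at most $85k\rho e^{-29\rho}$, which is below $0.01$ because $\rho\ge16\ln(4k)$. ∎

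### D.2 The Ideal Sample Is a Coreset

Let $\mathcal G$ be a class of nonnegative functions on $P$, with $g=O(\sqrt k)$ and $\sum_ps_pg(p)^2=O(k)$ for all $g\in\mathcal G$. We say that $\mathcal G$ has *complexity* $\Gamma\ge k$ if the following holds. On any $N$ points of $P$ and for every $\eta\ge\varepsilon$, the class has an $\eta$-cover in the maximum norm, whose size has logarithm $O(\eta^{-2}\Gamma L_N)$. Here $L_N=\ln((N+2)k/\varepsilon)$.

**Lemma 8.** If $\mathcal G$ has complexity $\Gamma\le k\min(\sqrt k,\varepsilon^{-2})$, then
$$\Delta:=\sup_{g\in\mathcal G}\Big|\frac1\rho\sum_{q\in\Omega}g(q)^2-\sum_ps_pg(p)^2\Big|\quad\text{satisfies}\quad\mathbb E\Delta=O(\varepsilon k).$$

*Proof.* The difference of two independent copies of $\Omega$ is distributed as the sum of two copies whose points carry independent uniform signs $\xi_q$. Hence
$$\mathbb E\Delta\le\frac2\rho\,\mathbb E\sup_g\Big|\sum_{q\in\Omega}\xi_qg(q)^2\Big|.$$
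Fix $\Omega$. Let $N=|\Omega|$ and $U^2=\sup_g\sum_{q\in\Omega}g(q)^2=O(\rho(k+\Delta))$.

Let $\eta_j=2^j\varepsilon$ for $0\le j\le J$, where $J=O(L)$ is the first index at which $\eta_j$ bounds all functions of $\mathcal G$. Put $g_J=0$. For $j<J$, take an approximation of $g$ from the $\eta_j$-cover, subtract $\eta_j$, and let $g_j$ be the positive part. Then $0\le g_j\le g\le g_j+2\eta_j$ on $\Omega$.

The vectors $g_j^2-g_{j+1}^2$ have Euclidean norm at most $8\eta_jU$, and there are $\exp(O(\eta_j^{-2}\Gamma L_N))$ of them. By the maximal inequality for subgaussian variables, and since $\eta_j^2=O(\Gamma)$, each level contributes $O(U\sqrt{\Gamma L_N})$ to the expected supremum over the signs. The remainder satisfies $\sum_q(g^2-g_0^2)(q)\le4\varepsilon U\sqrt N$.

We have $\mathbb EN\le85k\rho$, so $\mathbb EL_N=O(L)$ by concavity. Also $\Gamma L^3\le\varepsilon^2k\rho$. Cauchy–Schwarz now gives
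$$\mathbb E\Delta=O\Big(\tfrac1\rho\sqrt{\rho(k+\mathbb E\Delta)}\,\sqrt{\Gamma L^3+\varepsilon^2k\rho}\Big)=O\Big(\varepsilon\sqrt{k(k+\mathbb E\Delta)}\Big).$$
Since $\mathbb E\Delta$ is finite, the claim follows. ∎

*Proof of Lemma 6.* For each $S$, put $\theta=\sqrt{\mathrm{OPT}/\mathrm{cost}(P,S)}\le1$ and
$$g(p)=\theta\,\mathrm{dist}(p,S)/r_p .$$
Then $\sum_ps_pg(p)^2=k$, and $g^2\le4k$ by Lemma 1(2). For the class $\{g\}$, the quantity $\Delta/k$ is exactly the largest relative error of $\Omega$.

*Reference points.* Scan $P$ by nondecreasing radius, and add $p$ to a set $M$ unless $M$ already has a point within distance $2r_p$. Every $p$ then has some $a(p)\in M$ with $\|p-a(p)\|\le2r_p$ and $r_{a(p)}\le r_p$. The balls $B_a$, $a\in M$, are disjoint.

Each $q\in B_a$ has $r_q\ge r_a/2$, since otherwise $a(q)$ would have prevented the addition of $a$. Thus $\sum_{q\in B_a}s_q\ge1/4$, and $|M|\le4\Sigma=O(k)$. Lemma 1(2) and disjointness give
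$$\sum_{a\in M}g(a)^2\le2|M|+2k=O(k).\tag{5}$$

Define $\bar g(p)=\theta\,\mathrm{dist}(a(p),S)/r_p=g(a(p))\,r_{a(p)}/r_p$, so that $|g-\bar g|\le2$. In particular, $\bar g=O(\sqrt k)$ and $\sum_ps_p\bar g(p)^2=O(k)$. Round each $g(a)$ down to a multiple of $\eta/2$. By (5), only $O(k/\eta^2)$ rounded values are nonzero. This yields an $\eta/2$-cover of $\{\bar g\}$ whose size has logarithm $O(k\eta^{-2}L)$. So $\{\bar g\}$ has complexity $k$.

For finer covers we apply Lemma 2 to the given points together with $M$. The tests $\theta\hat d(p)\le i\eta r_p/2$, for $0\le i\le\lceil8\sqrt k/\eta\rceil$, determine $\hat g(p):=\theta\hat d(p)/r_p$ up to $\eta/2$.

*Case 1: $\sqrt k\le\varepsilon^{-2}$.* We show that $\{g\}$ has complexity $k^{3/2}$, so that Lemma 8 applies. For $\eta\ge4$, the above cover of $\{\bar g\}$ suffices.

For $\eta<4$, take $\gamma=\eta/(6k^{1/4})$ and $Y=\{a\in M:g(a)^2>\sqrt k\}$. By (5), $|Y|=O(\sqrt k)$. If $a(p)\in Y$, then $\mathrm{dist}(p,Y)\le2r_p$. Otherwise $g(p)\le\bar g(p)+2\le3k^{1/4}$. In both cases Lemma 2(1) gives $|\hat g(p)-g(p)|\le3k^{1/4}\gamma=\eta/2$. By Lemma 2(2), the size of the resulting cover has logarithm $O(k^{3/2}\eta^{-2}L_N)$.

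*Case 2: $\sqrt k>\varepsilon^{-2}$.* The class $\{\min(g,1/\varepsilon)\}$ has complexity $k\varepsilon^{-2}$. Indeed, for $\eta\ge1/\varepsilon$ the zero function is a cover. For smaller $\eta$, take $Y=\emptyset$ and $\gamma=\eta\varepsilon/2$. Then the truncations of $g$ and $\hat g$ differ by at most $\gamma/\varepsilon=\eta/2$.

The class $\{\min(\bar g,1/\varepsilon)\}$ has complexity $k$, like $\{\bar g\}$. Moreover, pointwise,
$$\big|g^2-\min(g,1/\varepsilon)^2-\bar g^2+\min(\bar g,1/\varepsilon)^2\big|\le12\varepsilon\,\bar g^2 .$$
To see this, note that the left side vanishes if $g,\bar g\le1/\varepsilon$. Otherwise $\bar g\ge1/(2\varepsilon)\ge2$, and the left side is at most $|g^2-\bar g^2|\le6\bar g$. Applying Lemma 8 to the three classes gives $\mathbb E\Delta=O(\varepsilon k)$ for $\{g\}$. ∎

### D.3 Nonnegative Weights for One Run

*Proof of Theorem 5.* Let $\mu(p)=s_p/\Sigma$. Realize $\Omega$ as the first $N$ terms of an independent sequence with law $\mu$, where $N\sim\mathrm{Poisson}(\rho\Sigma)$ is independent of everything else.

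At each step $t\ge2k$, with probability $\varepsilon^2$, *offer* the next term $z$ of the sequence. If $z$ is offered and $\pi_t(z)\ge\varepsilon^2\mu(z)$, set $q_t=z$. In all other cases, draw $q_t$ proportionally to the nonnegative function $\pi_t-\varepsilon^2\mu\,\mathbf 1[\pi_t\ge\varepsilon^2\mu]$. Then $q_t$ has conditional law $\pi_t$, so this is a run of $k$-means++. If $W_t=0$, the offers continue without draws.

Every offered $z$ is either drawn or satisfies $\mathrm{cost}(z,A_t)\le\varepsilon^2\mu(z)W_{2k}$. All of $\Omega$ has been offered after $2k+\rho\Sigma/\varepsilon^2=O(k\rho/\varepsilon^2)$ steps in expectation. At that time, move each point of $\Omega$, with its weight, to its nearest center. The weighted sum of squared displacements is at most $\varepsilon^2W_{2k}N/(\rho\Sigma)$, which has expectation at most $15\varepsilon^2\,\mathrm{OPT}$.

By Markov's inequality and Lemma 6, the following hold together with probability at least $9/10$:

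- the number of steps is $O(k\rho/\varepsilon^2)$;
- the weighted sum of squared displacements is $O(\varepsilon^2\,\mathrm{OPT})$;
- $\Omega$ is an $O(\varepsilon)$-coreset.

By Minkowski's inequality, the move changes the square root of the weighted cost of any $S$ by $O(\varepsilon\sqrt{\mathrm{OPT}})$. The moved sample is therefore an $O(\varepsilon)$-coreset, with nonnegative weights on the centers of the run. Rescaling $\varepsilon$ completes the proof. ∎
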